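# Best Arm Identification with Minimal Regret: A Short Analysis of Double KL-UCB

Claude

*Autonomous unpublished manuscript*

**Abstract.** An experiment that must certify the best of several treatments should lose as little reward as possible while doing so. Yang, Tan, and Jin showed that their Double KL-UCB algorithm identifies the best arm with error probability at most $\delta$ and asymptotically minimal regret, using $o(\log(1/\delta)(\log\log(1/\delta))^2)$ samples in expectation. We give a short proof of this theorem for the same algorithm. The proof sorts the time steps into three types and bounds each type with one counting lemma. Chernoff's bound is the only concentration inequality involved. The argument needs no bound on the variances, and it also yields the exact leading term of the expected sample complexity.

## 1. Introduction

In a stochastic multi-armed bandit, an agent repeatedly draws a reward from one of several unknown distributions. *Regret minimization* asks it to collect as much reward as possible (Lai and Robbins, 1985). Fixed-confidence *best arm identification* (BAI) asks it to stop and name the arm of largest mean with error probability at most $\delta$, usually after as few samples as possible (Garivier and Kaufmann, 2016).

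When the samples are patients in a trial, the reward lost before stopping may matter more than the number of samples. Yang, Tan, and Jin (2026) therefore studied *BAI with minimal regret*. Their main theorem states that the Double KL-UCB algorithm (DKL-UCB) is correct, has asymptotically optimal regret, and stops nearly as early as such regret permits. Its proof uses nine supporting lemmas to follow the algorithm through a sequence of phases, each with high probability. We show that it suffices to count time steps in expectation, in whatever order they occur.

**Main contributions.**

(i) We reprove all three assertions of the main theorem of Yang et al. (2026), with the algorithm and its parameters unchanged (Theorem 2). The proof has one elementary supporting lemma.

(ii) The same computation shows that the expected sample complexity is asymptotic to an explicit constant times $\log(1/\delta)\log\log(1/\delta)$. It also covers other choices of the algorithm's coin bias (Corollary 3).

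**Related work.** The closest work is Yang et al. (2026), which contains the only earlier proof of the theorem that we know. We keep its union bound for correctness. We also use its insight that few suboptimal pulls occur while the lower confidence bound of the best arm is still low. Our three types of steps resemble a classification that it makes inside each doubling interval.

Degenne et al. (2019) studied regret and stopping time together for a UCB algorithm with inflated exploration. Wu et al. (2025) obtained asymptotically optimal cost in pure exploration with possibly zero costs, including regret. Their result concerns a different algorithm, of Track-and-Stop type, and rests on the convergence of its sampling proportions. Jourdan and Degenne (2023) analyzed the sample complexity of a Top Two algorithm with a UCB leader.

The ingredients of our proof are classical. Comparing all confidence intervals with one fixed threshold comes from the analysis of LUCB and KL-LUCB (Kalyanakrishnan et al., 2012; Kaufmann and Kalyanakrishnan, 2013). The union bound for the index of the best arm, and the counting of pulls by sample size, are standard for UCB and KL-UCB (Auer et al., 2002; Garivier and Cappé, 2011). Yang et al. also count in this way, at a deterministic horizon. Bounding an expected stopping time in terms of itself, through Wald's identity and Jensen's inequality, is an old device of sequential testing (see, e.g., Robbins, 1970). Our contribution is a combination of these ideas that makes the phase analysis unnecessary.

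## 2. Problem Setup and Preliminaries

**Multi-armed bandits.** There are $K\ge2$ arms with means $\boldsymbol\mu=(\mu_1,\dots,\mu_K)$. Arm 1 is the unique best arm, and $\Delta_i=\mu_1-\mu_i$. The arms carry independent i.i.d. reward sequences, and $\hat\mu_{is}$ is the average of the first $s$ rewards of arm $i$. At step $t$ the agent pulls an arm $A_t$ and receives its next reward $X_t$. We write $N_i(t)$ for the number of pulls of arm $i$ through step $t$, and $\mathcal F_t$ for the history through step $t$.

**Best arm identification with minimal regret.** An algorithm stops at a time $\tau_\delta$ and outputs an arm $i_{\rm out}$. Its cost is $\mathbb E[R(\tau_\delta)]$, where $R(t)=\sum_{u\le t}(\mu_1-X_u)$. If $\mathbb E[\tau_\delta]<\infty$, Wald's identity gives
$$
\mathbb E[R(\tau_\delta)]=\sum_{i\ge2}\Delta_i\,\mathbb E[N_i(\tau_\delta)].\tag{1}
$$

**Definition 1.** An algorithm is *$\delta$-PAC* if, on every instance, $\tau_\delta<\infty$ almost surely and $\mathbb P(i_{\rm out}\ne1)\le\delta$.

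**Exponential families.** The reward distributions belong to a known family with densities $z\mapsto\exp(\theta z-b(\theta))$ relative to a fixed measure. As usual, the natural parameter space is an open interval on which $b''>0$. The family is then parametrized by its mean $b'(\theta)$, which ranges over an open interval $I$. We write $\mathrm{kl}(y,\mu)$ for the Kullback–Leibler divergence between the members with means $y$ and $\mu$. Appendix A records the two textbook facts about $\mathrm{kl}$ that we use. Yang et al. also assume bounded variances, which we do not need.

**Other notation.** Throughout,
$$
\ell=\log\frac1\delta,\qquad \mathrm I^*(\boldsymbol\mu)=\sum_{i\ge2}\frac{\Delta_i}{\mathrm{kl}(\mu_i,\mu_1)},\qquad \mathrm H(\boldsymbol\mu)=\sum_{i\ge2}\frac{1}{\mathrm{kl}(\mu_i,\mu_1)}.
$$

## 3. Lower Bound

We recall the benchmark for our upper bounds. Nothing in this section is used to prove Theorem 2.

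Kaufmann et al. (2016, proof of Theorem 4) showed that, for $\delta\le0.15$, every $\delta$-PAC algorithm satisfies
$$
\mathbb E[N_i(\tau_\delta)]\ge\frac{\ell-\log2.4}{\mathrm{kl}(\mu_i,\mu_1)}\qquad(i\ge2).\tag{2}
$$
The corresponding regret bound is $\liminf_{\delta\to0}\mathbb E[R(\tau_\delta)]/\ell\ge\mathrm I^*(\boldsymbol\mu)$ (Yang et al., 2026, Theorem 3). A $\delta$-PAC algorithm is *asymptotically optimal* if this ratio tends to $\mathrm I^*(\boldsymbol\mu)$ on every instance. Every such algorithm has $\mathbb E[\tau_\delta]/\ell\to\infty$ (Yang et al., 2026, Theorem 5).

## 4. The Double KL-UCB Algorithm

The algorithm uses two increasing, concave exploration functions,
$$
f(t)=3\log t,\qquad g(t)=\log(2Kt^2/\delta)=\ell+\log(2K)+2\log t .
$$
For $h\in\{f,g\}$, let $L_i^h(t)$ and $U_i^h(t)$ be the infimum and supremum of
$$
\{\mu\in I:\ s\,\mathrm{kl}(\hat\mu_{is},\mu)\le h(t)\},\qquad\text{where }s=N_i(t-1).
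$$
Let $q=1/\log\ell$ if $\ell\ge e^2$, and $q=1/2$ otherwise.

> **Algorithm 1: DKL-UCB (Yang et al., 2026).** Pull every arm once. Then, for $t=K+1,K+2,\dots$:
>
> 1. Find the *leader* $A_t^f\in\arg\max_iU_i^f(t)$ and the *challenger* $A_t^g\in\arg\max_{i\ne A_t^f}U_i^g(t)$.
> 2. Using an independent coin, pull the leader with probability $1-q$ and the challenger with probability $q$.
> 3. If $L^g_{A_t^f}(t)>U^g_{A_t^g}(t)$, stop, set $\tau_\delta=t$, and output $A_t^f$.

Ties may be broken by any rule, and randomness used for this at step $t$ is included in $\mathcal F_{t-1}$. Thus the leader, the challenger, and the result of the stopping test at step $t$ are all $\mathcal F_{t-1}$-measurable.

Yang et al. write the coin bias as $\beta(\delta)=1-\min\{1/\log\ell,1/2\}$. This equals $1-q$ for $\delta<1/e$. For $\delta\ge1/e$ we have $\log\ell\le0$, and we read their formula as $\beta(\delta)=1/2$.

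## 5. Theoretical Analysis of DKL-UCB

### 5.1 Main Results

The following is Theorem 7 of Yang et al. (2026), with a sharper third assertion.

**Theorem 2.** *On every instance $\boldsymbol\mu$, DKL-UCB has the following properties.*

*(a) Correctness. For every $\delta\in(0,1)$, $\mathbb E[\tau_\delta]<\infty$ and $\mathbb P(i_{\rm out}\ne1)\le\delta$.*

*(b) Regret.*
$$\limsup_{\delta\to0}\frac{\mathbb E[R(\tau_\delta)]}{\log(1/\delta)}\le\mathrm I^*(\boldsymbol\mu).$$

*(c) Sample complexity.*
$$\limsup_{\delta\to0}\frac{\mathbb E[\tau_\delta]}{\log(1/\delta)\,\log\log(1/\delta)}\le\mathrm H(\boldsymbol\mu).$$
*In particular, $\mathbb E[\tau_\delta]=o\big(\log(1/\delta)(\log\log(1/\delta))^2\big)$.*

The complete proof is in Appendices B and C. It uses the value of $q$ only at the very end, which leads to the next statement, proved in Appendix D.

**Corollary 3.** *Run Algorithm 1 with any $q=q(\delta)\in(0,1/2]$ such that $q\to0$ and $\log(1/q)=o(\ell)$ as $\delta\to0$. Then it is $\delta$-PAC, and*
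$$
\mathbb E[R(\tau_\delta)]\sim\mathrm I^*(\boldsymbol\mu)\,\ell,\qquad\mathbb E[\tau_\delta]\sim\mathrm H(\boldsymbol\mu)\,\ell/q .
$$

So the constant in Theorem 2(c) is exact. Moreover, $q$ may vanish arbitrarily slowly. The necessary condition $\mathbb E[\tau_\delta]/\ell\to\infty$ of Section 3 therefore cannot be strengthened to any particular rate.

### 5.2 Technical Challenges and Proof Outline

There are three things to control. First, the algorithm may oversample a challenger while it waits for a good estimate of arm 1. Second, the pulls depend on coin tosses. Third, the confidence levels depend on time, and the stopping time is unbounded.

Fix a threshold $x$ slightly below $\mu_1$, and let $m$ be the expected duration of the run. Every step between initialization and stopping has one of three types.

| Type of step | Why such steps are limited | Expected number |
|---|---|---|
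| The leader is not arm 1 | Pulling it lowers its $f$-index below $x$ | $O(\log m)$ |
| Arm 1 leads and $L_1^g\le x$ | Pulling it raises $L_1^g$ above $x$ | $O(\ell+\log m)$ |
| Arm 1 leads, $L_1^g>x$, and arm $i$ challenges | Continuing requires $U_i^g>x$, and pulling $i$ lowers $U_i^g$ | at most about $\dfrac{\ell+O(\log m)}{q\,\mathrm{kl}(\mu_i,x)}$ |

One lemma gives all three counts. Steps of the second type incur regret only with probability $q\to0$, which settles the first difficulty. We only take expectations, so the coin enters through its mean, which settles the second. Finally, adding the counts gives $qm=O(\ell+\log m)$. This forces $\log m=O(\log\ell)$ and settles the third.

## 6. Discussion: Comparison to the Original Proof

The original proof splits time at a deterministic horizon. Before that horizon it locates two random times, after which the upper and lower confidence bounds of arm 1 are reliable. Beyond the horizon it proves a tail bound for $\tau_\delta$ on a doubling grid. Regret before the horizon and termination after it need separate arguments. Here both follow from one partition of the steps.

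| | Yang et al. (2026) | This paper |
|---|---|---|
| Supporting lemmas | Nine | One |
| Treatment of time | Two random times and a doubling grid | Jensen's inequality |
| Rewards | Maximal inequality and quadratic lower bound on $\mathrm{kl}$ | Chernoff's bound at fixed sample sizes |
| Coin tosses | Repeated use of Hoeffding's inequality | Conditional expectation |
| Accuracy parameter $\epsilon$ | Tuned as a function of $\delta$ | Fixed, then sent to zero |
| Bound on $\mathbb E[\tau_\delta]$ given by the proof | $O(\ell(\log\ell)^{5/4})$ | $(\mathrm H(\boldsymbol\mu)+o(1))\,\ell\log\ell$ |

## 7. Conclusions and Future Work

The regret and sample complexity guarantees of DKL-UCB follow from one counting lemma applied to three types of steps. The count also explains the role of the coin. Certifying the answer takes about $\mathrm H(\boldsymbol\mu)\ell$ suboptimal pulls, and the algorithm makes them at rate $q$.

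We have not optimized the lower-order terms. We also leave open the question, raised by Yang et al., of the optimal sample complexity when the regret may exceed its minimum by a fixed factor.

## Appendix A. Auxiliary Results

Let $\theta_\mu$ be the natural parameter with mean $\mu$, so that $\mathrm{kl}(y,\mu)=(\theta_y-\theta_\mu)y-b(\theta_y)+b(\theta_\mu)$. An empirical mean can equal an endpoint $y$ of $I$ when the family has an atom there, as with Bernoulli rewards. In that case $\mathrm{kl}(y,\mu)$ is defined by continuity. It is finite and tends to $0$ as $\mu\to y$, and the facts below remain valid.

**Monotonicity.** We have $\partial_y\mathrm{kl}(y,\mu)=\theta_y-\theta_\mu$ and $\partial_\mu\mathrm{kl}(y,\mu)=(\mu-y)/b''(\theta_\mu)$. So $\mathrm{kl}$ is continuous and increases when either argument moves away from the other. Consequently, for $\mu\in I$ and $s=N_i(t-1)$,
$$
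\begin{aligned}
U_i^h(t)<\mu&\iff\hat\mu_{is}<\mu\ \text{ and }\ s\,\mathrm{kl}(\hat\mu_{is},\mu)>h(t),\\
L_i^h(t)>\mu&\iff\hat\mu_{is}>\mu\ \text{ and }\ s\,\mathrm{kl}(\hat\mu_{is},\mu)>h(t).
\end{aligned}\tag{3}
$$

**Chernoff's bound.** For $y>\mu_i$ and $z>0$,
$$
\mathbb P(\hat\mu_{is}\ge y)\le e^{-s\,\mathrm{kl}(y,\mu_i)},\qquad
\mathbb P\big(\hat\mu_{is}>\mu_i,\ s\,\mathrm{kl}(\hat\mu_{is},\mu_i)>z\big)\le e^{-z},\tag{4}
$$
and likewise for deviations below $\mu_i$. The first bound is Markov's inequality for $\exp((\theta_y-\theta_{\mu_i})s\hat\mu_{is})$. The second follows because its event is an increasing union of events $\{\hat\mu_{is}\ge y\}$ with $s\,\mathrm{kl}(y,\mu_i)>z$.

## Appendix B. Proof of Theorem 2

Until the last paragraph of this appendix, $\delta\in(0,1)$ and $q\in(0,1/2]$ are arbitrary.

### B.1 Probability of error

If the algorithm stops at step $t$ and outputs $i\ne1$, then $L_i^g(t)>U^g_{A_t^g}(t)\ge U_1^g(t)$. Hence $U_1^g(t)<\mu_1$ or $L_i^g(t)>\mu_i$.

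By (3), some arm $j$ and some sample size $s\le t$ then satisfy $s\,\mathrm{kl}(\hat\mu_{js},\mu_j)>g(t)\ge g(s)$. The deviation is downward if $j=1$ and upward otherwise. By (4) and a union bound,
$$
\mathbb P(\tau_\delta<\infty,\ i_{\rm out}\ne1)\le K\sum_{s\ge1}\frac{\delta}{2Ks^2}<\delta .
$$
Part (a) will follow once we show in Section B.3 that $\mathbb E[\tau_\delta]<\infty$.

### B.2 Counting the steps

Fix $0<\epsilon<\frac13\min_{i\ge2}\Delta_i$ and set
$$
x=\mu_1-2\epsilon,\qquad y_1=\mu_1-\epsilon,\qquad y_i=\mu_i+\epsilon\quad(i\ge2).
$$
For every arm, $y_i$ lies strictly between $\mu_i$ and $x$. Therefore
$$
d_i=\mathrm{kl}(y_i,x)\qquad\text{and}\qquad w_i=1/\mathrm{kl}(y_i,\mu_i)
$$
are positive and finite. For $h\in\{f,g\}$, call an arm $i\ge2$ *$h$-unresolved* at step $t$ if $U_i^h(t)\ge x$. Call arm 1 *$h$-unresolved* if $L_1^h(t)\le x$.

We do not yet know that the algorithm stops, so we fix an integer $n>K$ and put
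$$
T=\min\{\tau_\delta,n\},\qquad m=\mathbb E[T]\in[3,n].
$$
The stopping test at step $t$ uses only earlier observations, so $\{t<T\}\in\mathcal F_{t-1}$.

**Lemma 4.** *Fix an arm $i$, a function $h\in\{f,g\}$, and $p>0$. Let $\mathcal S\subseteq\{t:K<t<T\}$ be a random set with $\{t\in\mathcal S\}\in\mathcal F_{t-1}$ for every $t$. Suppose that at every $t\in\mathcal S$, arm $i$ is $h$-unresolved and $\mathbb P(A_t=i\mid\mathcal F_{t-1})\ge p$. Then*
$$
p\,\mathbb E|\mathcal S|\le\frac{h(m)}{d_i}+w_i .
$$

The lemma is proved in Appendix C. Partition the steps $K<t<T$ into
$$
\begin{aligned}
\mathcal S_0&=\{t:A_t^f\ne1\},\\
\mathcal S_1&=\{t:A_t^f=1,\ L_1^g(t)\le x\},\\
\mathcal S_i&=\{t:A_t^f=1,\ L_1^g(t)>x,\ A_t^g=i\}\qquad(i\ge2),
\end{aligned}
$$
and let $a_j=\mathbb E|\mathcal S_j|$. Membership of $t$ in each set is determined by $\mathcal F_{t-1}$.

Below, $C$ denotes a constant that may change between occurrences. It depends on the family, the instance and $\epsilon$, but not on $\delta$, $q$ or $n$. Since $\log m\ge1$, additive constants can be absorbed into $C\log m$.

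**Bounding $a_0$.** By (3), (4) and a union bound over $s<t$,
$$
\mathbb P\big(K<t<T,\ U_1^f(t)<\mu_1\big)\le te^{-f(t)}=t^{-2}.
$$
So the expected number of steps with $U_1^f(t)<\mu_1$ is at most $\sum_{t\ge3}t^{-2}<1$. At any other step of $\mathcal S_0$, the leader $i\ge2$ has $U_i^f(t)\ge U_1^f(t)\ge\mu_1>x$. It is thus $f$-unresolved, and it is pulled with probability at least $1/2$. Applying Lemma 4 for each possible leader gives
$$
a_0\le1+2\sum_{i\ge2}\Big(\frac{f(m)}{d_i}+w_i\Big)\le C\log m.\tag{5}
$$

**Bounding $a_1$.** On $\mathcal S_1$, arm 1 is $g$-unresolved and is pulled with probability at least $1/2$. Lemma 4 gives
$$
a_1\le2\Big(\frac{g(m)}{d_1}+w_1\Big)\le C(\ell+\log m).\tag{6}
$$

**Bounding $a_i$ for $i\ge2$.** On $\mathcal S_i$ the stopping test fails, so $U_i^g(t)\ge L_1^g(t)>x$. Thus arm $i$ is $g$-unresolved, and it is pulled with probability $q$. Lemma 4 gives
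$$
q\,a_i\le\frac{g(m)}{d_i}+w_i\le\frac{\ell}{d_i}+C\log m.\tag{7}
$$

### B.3 Cumulative regret and sample complexity

The partition omits only the first $K$ steps and step $T$. Outside these steps and $\mathcal S_0$, an arm $i\ge2$ can be pulled only as the challenger at a step of $\mathcal S_1\cup\mathcal S_i$. Each such step pulls the challenger with probability $q$. Hence, by (5)–(7),
$$
\mathbb E[N_i(T)]\le2+a_0+q(a_1+a_i)\le\frac{\ell}{d_i}+C(q\ell+\log m),\tag{8}
$$
$$
qm=q\Big(K+1+\sum_{j=0}^Ka_j\Big)\le\sum_{i\ge2}\frac{\ell}{d_i}+C(q\ell+\log m).\tag{9}
$$

Since $\log m\le\sqrt m$, inequality (9) implies $qm\le C(1+\ell)\sqrt m$, that is,
$$
m\le\big(C(1+\ell)/q\big)^2 .
$$
This bound does not depend on $n$. So $\mathbb E[\tau_\delta]<\infty$ by monotone convergence, which completes the proof of (a).

Because $(1+\ell)/q\ge2$, the same bound gives $\log m\le C\log((1+\ell)/q)$. Substitute this into (8) and (9), and let $n\to\infty$. With $r=q\ell+\log((1+\ell)/q)$, we obtain
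$$
\mathbb E[N_i(\tau_\delta)]\le\frac{\ell}{d_i}+Cr\quad(i\ge2),\qquad
q\,\mathbb E[\tau_\delta]\le\sum_{i\ge2}\frac{\ell}{d_i}+Cr.\tag{10}
$$

For DKL-UCB, $q=1/\log\ell$ for all small $\delta$, so $r=o(\ell)$. Divide (10) by $\ell$ and let $\delta\to0$ with $\epsilon$ fixed. Using (1),
$$
\limsup_{\delta\to0}\frac{\mathbb E[R(\tau_\delta)]}{\ell}\le\sum_{i\ge2}\frac{\Delta_i}{d_i},\qquad
\limsup_{\delta\to0}\frac{\mathbb E[\tau_\delta]}{\ell\log\ell}\le\sum_{i\ge2}\frac1{d_i}.
$$
The left-hand sides do not depend on $\epsilon$. As $\epsilon\to0$, we have $d_i=\mathrm{kl}(\mu_i+\epsilon,\mu_1-2\epsilon)\to\mathrm{kl}(\mu_i,\mu_1)$. This proves (b) and (c). $\blacksquare$

## Appendix C. Proof of the Supporting Lemma for Theorem 2

**Proof of Lemma 4.** Suppose first that $i\ge2$. Consider a step $t\in\mathcal S$ with $A_t=i$, and let $s=N_i(t-1)\ge1$. If $\hat\mu_{is}\le y_i$, then $\hat\mu_{is}<x\le U_i^h(t)$, so monotonicity and (3) give
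$$
s\,d_i\le s\,\mathrm{kl}(\hat\mu_{is},x)\le h(t)\le h(T).
$$
Thus either $s\le h(T)/d_i$ or $\hat\mu_{is}>y_i$. Different pulls of arm $i$ have different values of $s$, so on every sample path
$$
\sum_{t\in\mathcal S}\mathbf 1\{A_t=i\}\le\frac{h(T)}{d_i}+\sum_{s\ge1}\mathbf 1\{\hat\mu_{is}>y_i\}.
$$
Now take expectations of the three terms.

- Conditioning on $\mathcal F_{t-1}$ for each $t$ shows that the left side has mean at least $p\,\mathbb E|\mathcal S|$.
- Since $h$ is concave, Jensen's inequality gives $\mathbb E[h(T)]\le h(m)$.
- By (4), the last sum has mean at most $\sum_{s\ge1}e^{-s/w_i}\le w_i$.

For $i=1$, the condition $\hat\mu_{1s}\ge y_1$ gives $L_1^h(t)\le x<\hat\mu_{1s}$, and hence $s\,d_1\le h(T)$ by the second line of (3). The rest is identical, with $\{\hat\mu_{1s}<y_1\}$ in the last sum. $\blacksquare$

## Appendix D. Proof of Corollary 3

The $\delta$-PAC property and (10) were proved for every $q\in(0,1/2]$. The hypotheses on $q$ give $r=o(\ell)$, so both upper bounds follow as in Section B.3. The lower bound on the regret follows from (1) and (2).

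For the lower bound on the stopping time, count all suboptimal pulls up to $T$. There are $K-1$ during initialization and at most one at step $T$. Every other step outside $\mathcal S_0$ produces one with probability $q$. Hence
$$
\sum_{i\ge2}\mathbb E[N_i(T)]\le K+a_0+qm\le q\,\mathbb E[\tau_\delta]+Cr .
$$
Letting $n\to\infty$ and applying (2) gives $q\,\mathbb E[\tau_\delta]\ge\mathrm H(\boldsymbol\mu)\,\ell-o(\ell)$. $\blacksquare$
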